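\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Corr}{\mathrm{Corr}}

\title{How many Players are needed for a large Quantum Advantage in Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groisman et al.\ \cite{GMMP} showed that $O(\log\frac1\epsilon)$ players can make the
classical social welfare at most $\epsilon$ times that of a quantum equilibrium which
always wins, in games with one-bit types and answers where a winning answer $a$ pays
$v_a$ and a loss pays $0$. We show that three players suffice when
$0\le v_0\le\epsilon v_1/60$, and that two never do if $\epsilon<1/2$. For every finite
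$r=v_1/v_0\ge3/2$, the least number of players is $\log\frac1\epsilon/\log(2r-1)+O(1)$
if the winning condition may be random, and at most $O(\log\log\frac1\epsilon)$ more if
it must be deterministic. These lower bounds concern classical advice that reveals only
the answer to be played. If it reveals a player's whole local function, the
constructions still work, and the logarithmic lower bound holds with $2r+3$ in place
of $2r-1$.
\end{abstract}

\section{Introduction}

When players with private information receive {\it advice} before acting, new equilibria
appear, and these may have a higher {\it social welfare} (average utility) than any Nash
equilibrium. Advice can come from a shared random variable \cite{Aumann,Forges} or from
a shared quantum state, and the second kind can be better even when interests conflict
\cite{Pappa}. Auletta et al.\ \cite{Auletta} asked how large the gap can be. For two
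players with common interests it is unbounded \cite{BRSW}, but the numbers of questions
and answers have to grow.

Groisman, Mc Gettrick, Mhalla and Paw{\l}owski \cite{GMMP} studied games in which types
and answers are single bits. The players win or lose together, and a winner is paid $v_0$
or $v_1$ according to their own answer. The main theorem of \cite{GMMP} gives such games
on $O(\log\frac1\epsilon)$ players with $CSW/QSW\le\epsilon$. Here $CSW$ is the best
classical social welfare and $QSW$ is that of a quantum equilibrium with {\it guaranteed
value}, one that always wins. The proof repeats a five-player graph game in parallel and
uses about $19\log_2\frac1\epsilon$ players. A second technique in \cite{GMMP} needs only
five players, but uses unbounded negative utilities.

Since then, Abbott, Mhalla and Pocreau \cite{AMP} have improved the quantum welfare of
particular games on three and five players. Wang, Scarpa and Winter \cite{WSW} have
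obtained an advantage from separable states, with larger answer sets and other utilities.
To our knowledge, two questions about the theorem of \cite{GMMP} remained open.
\begin{enumerate}[(1)]
\item Can the number of players be constant, with all utilities in $[0,1]$?
\item For given $v_0$ and $v_1$, how many players are needed?
\end{enumerate}

We answer the first question with three players, for any $0\le v_0\le\epsilon v_1/60$.
In particular the single pair $v_0=0$, $v_1=1$ works for every $\epsilon$. With two
players and guaranteed value the ratio is at least $1/2$.

We answer the second question for every finite $r=v_1/v_0\ge3/2$. The least number of
players is
\[
\frac{\log(1/\epsilon)}{\log(2r-1)}+O(1),
\]
with an absolute constant. For the utilities $v_0=2/3$, $v_1=1$ used in \cite{GMMP}, this
is $\log_2\frac1\epsilon+O(1)$. Here the winning condition may depend on a private coin of
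Nature, and removing the coin costs $O(\log\log\frac1\epsilon)$ further players.

Both optimality statements refer to classical advice that tells a player only the answer
for their actual type. This gives the classical players more equilibria than the class
$\Corr$ of \cite{Auletta,GMMP}, so our separations also hold against $\Corr$. For $\Corr$
we prove the second lower bound with $2r+3$ in place of $2r-1$.

Parallel repetition makes a game hard to win classically. Our games, in contrast, can be
won classically with probability at least $3/4$. The separation arises because no
classical strategy that wins often is an equilibrium.

Sec.~\ref{sec:def} fixes the games and the equilibria. Sec.~\ref{sec:three} treats three
and two players. Sec.~\ref{sec:amp} gives the construction for fixed utilities, and
Sec.~\ref{sec:lower} the matching bound. The bound for $\Corr$ is proved in the Appendix.

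\section{Binary non-collaborative games}\label{sec:def}

A {\it binary game} on $n$ players is given by the following data.
\begin{itemize}
\item A distribution $w$ on questions $t\in\{0,1\}^n$. Player $i$ learns the {\it type}
$t_i$ and answers a bit $a_i$.
\item The probability $V(a|t)$ that the answers $a$ win on question $t$. The game is
{\it deterministic} if $V$ takes only the values $0$ and $1$.
\item Utilities $0\le v_0\le v_1$, with $v_1>0$. Player $i$ gets $v_{a_i}$ on a win and $0$
on a loss. When $v_0>0$ we write $r=v_1/v_0$.
\end{itemize}
Non-deterministic winning conditions already occur in the game $NC_{00,01,0}(C_5)$
of \cite{GMMP}.

A {\it profile} $s=(s_1,\dots,s_n)$ consists of local functions $s_i:\{0,1\}\to\{0,1\}$.
It wins with probability $W(s)=\sum_t w(t)V(s(t)|t)$. Classical advice is a distribution
$\mu$ on profiles, drawn independently of $t$. There are two ways to deliver it
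\cite{Forges}.
\begin{itemize}
\item Player $i$ is told $s_i(t_i)$. The deviations to consider are then $(i,x,a)$:
``on type $x$, player $i$ answers $a$ whatever the advice''. If none has positive expected
gain, $\mu$ is a {\it classical equilibrium}. The best social welfare of one is $CSW$.
\item Player $i$ is told all of $s_i$. The deviations are $(i,f,f')$: ``when told $f$,
player $i$ uses $f'$''. This gives the class $\Corr$, with best social welfare
$CSW_{\Corr}\le CSW$.
\end{itemize}
Nash equilibria, and the equilibria with local advice of \cite{AMP}, are also classical
equilibria in the first sense.

A quantum strategy is a finite-dimensional state shared by the players, together with a
two-outcome measurement for each player and type. It is a {\it quantum equilibrium} if no
player gains by changing their measurements \cite{Auletta}. We write $QSW$ for the
supremum of the social welfare over quantum equilibria with guaranteed value, and form
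$CSW/QSW$ only for games that have such an equilibrium with positive welfare.

We use two standard facts, in the manner of \cite{Masanes}. By Naimark's theorem, the
answer distribution of a quantum strategy can be produced by projective measurements. By
Jordan's lemma, two orthogonal projectors are simultaneously block diagonal, with blocks
of dimension one, and blocks of dimension two on which they have rank one and do not
commute.

\section{A biased version of \texorpdfstring{$NC(C_3)$}{NC(C3)}}\label{sec:three}

Table~\ref{T1} defines a deterministic game $G_\delta$. Its winning conditions are those
of the GHZ game \cite{Mermin}. After complementing all bits, they are those of the
triangle graph game $NC(C_3)$, studied with uniform questions in \cite{AMP}. The four
conditions add up to $0=1 \bmod 2$, so every profile loses on at least one question.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}\hline
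Question & Probability & Required $a_1+a_2+a_3 \bmod 2$\\ \hline\hline
$000$ & $1-3\delta$ & $0$\\
$011$ & $\delta$ & $1$\\
$101$ & $\delta$ & $1$\\
$110$ & $\delta$ & $1$\\ \hline
\end{tabular}
\caption{The game $G_\delta$.}\label{T1}
\end{table}

\subsection{Is the GHZ strategy an equilibrium?}

In the GHZ strategy the players share $(\ket{000}+\ket{111})/\sqrt2$. They measure the
Pauli observable $X$ on type $0$ and $Y$ on type $1$, and answer $a$ on outcome $(-1)^a$.
This wins on all four questions, and each player's answer is uniform \cite{Mermin}.

\begin{lemma}\label{lem:ghz}
For every distribution on the four questions, the GHZ strategy is a quantum equilibrium
with guaranteed value and social welfare $(v_0+v_1)/2$.
\end{lemma}

\begin{proof}
The question and the answers of two players determine the only winning answer $a^*$ of
the third. The distribution of $a^*$ does not depend on the third player's measurement.
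That player therefore gets at most $\mathbb E\,v_{a^*}=(v_0+v_1)/2$, which is what the GHZ
strategy gives.
\end{proof}

\subsection{Three players are enough}

\begin{theorem}\label{thm:three}
Let $0<\epsilon\le1$, $\delta=\epsilon/10$ and $0\le v_0\le\epsilon v_1/60$. Then the
three-player game $G_\delta$ has $QSW\ge(v_0+v_1)/2$ and $CSW/QSW\le\epsilon$.
\end{theorem}

\begin{proof}
Scale so that $v_1=1$, and hence $v_0\le\delta/6$. For a profile $s$, let $z_t$ be the
number of players who answer $0$ on question $t$. Let $D(s)$ be the sum of the gains of
the six deviations $(i,x,1)$. Changing one answer exchanges a win and a loss, so
\[
D(s)=\sum_{t\text{ lost}}w(t)z_t-v_0\sum_{t\text{ won}}w(t)z_t .
\]
On the three rare questions, $z_t\in\{1,3\}$ if $t$ is lost and $z_t\in\{0,2\}$ if $t$ is
won. If $s$ wins on $000$, it loses a rare question, so $D(s)\ge\delta-3v_0\ge\delta/2$.
If $s$ loses on $000$, then $D(s)\ge-6v_0\delta\ge-\delta^2$.

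Take a classical equilibrium, and let $p$ be the probability that its profile wins on
$000$. Then $0\ge\mathbb E D\ge p\delta/2-\delta^2$, so $p\le2\delta$. The social welfare
is at most the winning probability, which is at most $p+3\delta\le5\delta$. By
Lemma~\ref{lem:ghz}, $QSW\ge(v_0+1)/2\ge1/2$, so the ratio is at most $10\delta$.
\end{proof}

\subsection{Two players are not enough}

A two-player game with binary answers that has a perfect quantum strategy also has a
perfect classical one \cite{CHTW}. We need one that is, in addition, an equilibrium of
high welfare.

\begin{theorem}\label{thm:two}
Every two-player binary game that has a quantum equilibrium with guaranteed value
satisfies $CSW\ge QSW/2$.
\end{theorem}

\begin{proof}
Let $P(ab|xy)$ be the answer distribution of such an equilibrium. The gains of the
deviations $(i,x,a)$ depend only on $P$, and quantum players can make these deviations.
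So if $P$ is a mixture of profiles, that mixture is a classical equilibrium with the same
welfare. Assume it is not. It suffices to find a Nash equilibrium of welfare at least
$v_1/2$.

By Naimark's theorem and Jordan's lemma, $P$ is a mixture of distributions obtained by
projective measurements on pure states of local dimension at most two. One of them, $P'$,
is not a mixture of profiles. Its state is then an entangled state of two qubits, and
neither player's two measurements commute. So each player's four basis vectors are
pairwise non-parallel.

Call a pair (type, answer) of a player a {\it literal}. Projecting one qubit on the vector
of a literal leaves a nonzero vector on the other qubit, and this is orthogonal to at most
one of the four basis vectors there. Hence every literal has positive probability, and
takes part in at most one zero of $P'$. The same is then true of $P$.

Join literals $(x,a)$ and $(y,b)$ of the two players if $w(xy)>0$ and $V(ab|xy)<1$. These
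pairs are zeros of $P$, so they form a matching $M$. A second matching joins the two
literals with the same player and type. A union of two matchings is bipartite. Its two
colour classes are complementary profiles, and both win with certainty. Their average
welfare is $(v_0+v_1)/2$. Take the better one, and change its answers from $0$ to $1$, one
at a time, for as long as this can be done while winning with certainty. The welfare does
not decrease. Call the result $s$.

A player who answers $1$ in $s$ already gets $v_1$. Suppose that a player, say the first,
answers $0$ on a type $x$ of probability $w(x)$. By maximality of $s$, the literal $(x,1)$
is joined in $M$ to a literal $(y,b)$ of $s$. Put $\eta=w(xy)(1-V(1b|xy))$. Answering $1$
would change the utility earned on type $x$ from $v_0w(x)$ to $v_1(w(x)-\eta)$.

In the quantum equilibrium, outcome $0$ on type $x$ has a probability $p>0$ that does not
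depend on the other player's type. Following this outcome earns $p\,v_0w(x)$, and
answering $1$ instead earns at least $p\,v_1(w(x)-\eta)$. Thus
$v_1(w(x)-\eta)\le v_0w(x)$, and $s$ is a Nash equilibrium.
\end{proof}

\section{Separation for fixed utilities}\label{sec:amp}

Now fix $0<v_0<v_1$. We attach an incentive device to a pseudo-telepathy game, as is done
in \cite{WSW} with a different device and aim. One player will profit from answering $1$
when three others sometimes fail the GHZ test. This starts a chain of profitable
deviations that drives the winning probability down, rather as in the traveller's dilemma
\cite{Basu}.

\subsection{The game}

Choose $m\ge1$ and $\theta\in(1/r,1)$. Put $\alpha=1/(2-\theta)$, $K=\theta/(1-\theta)$ and
$Z=1+K\alpha^m$, so that
\begin{equation}\label{eq:id}
\alpha\theta+(1-\alpha)=\alpha,\qquad K=\theta(1+K).
\end{equation}
The game $H_m$ has three {\it testers}, an {\it auditor}, a {\it switch} and $m$
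{\it workers}. The testers get one of the four questions of Table~\ref{T1}, uniformly at
random, and they {\it pass} if their answers have the required parity. The auditor and the
switch always have type $0$. Independently, Nature privately draws a mode.
\begin{itemize}
\item Mode I has probability $1/Z$. The workers' types are independent, each being $0$
with probability $\alpha$.
\item Mode II has probability $K\alpha^m/Z$. All workers have type $1$.
\end{itemize}
The winning condition depends on the auditor's answer.
\begin{itemize}
\item If it is $0$, the players win exactly when the testers pass and the switch and all
workers answer $0$.
\item If it is $1$, the players lose when the switch answers $0$ and some worker of type
$1$ answers $1$. They also lose when the switch answers $1$ in mode I. Otherwise they win
with probability $c\,\theta^k$. Here $k$ is the number of workers who answer $1$, and $c$
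is $3/(4r)$ if the testers pass and $1$ if they fail.
\end{itemize}
Averaging over the mode, given the types, defines $V$.

\subsection{Equilibria of \texorpdfstring{$H_m$}{Hm}}

\begin{theorem}\label{thm:amp}
Let $0<v_0<v_1$ and $m\ge1$. For $\theta$ close enough to $1/r$, the game $H_m$ on $m+5$
players satisfies
\[
\frac{CSW}{QSW}\le\frac r{r-1}\,(2r-1)^{-m}.
\]
The same bound holds for a deterministic game on $m+5+\lceil\log_2(4m+4)\rceil$ players.
\end{theorem}

\begin{proof}
Let the testers use the GHZ strategy, and let all other players hold no system and answer
$0$. This always wins. A tester cannot gain, by Lemma~\ref{lem:ghz}. The switch or a worker
loses by answering $1$. The auditor would get $3v_1/(4r)<v_0$ by answering $1$. So this is
a quantum equilibrium, and $QSW\ge v_0$.

Now consider a profile $s$. Let $h\le3/4$ be the probability that the testers pass, and
put $\bar c=1-h+3h/(4r)\in(0,1]$. Let $e$ be the answer of the switch, and let $x_j,y_j$ be
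the answers of worker $j$ on types $0,1$. Put $|y|=\sum_jy_j$ and
\[
L=\begin{cases}
\displaystyle\prod_j\bigl(\alpha\theta^{x_j}+(1-\alpha)(1-y_j)\bigr)
 +K\alpha^m\prod_j(1-y_j)&\text{if }e=0,\\[2mm]
K\alpha^m\theta^{|y|}&\text{if }e=1.
\end{cases}
\]
Then $W(s)=\bar cL/Z$ if the auditor answers $1$, and $W(s)\le hL/Z$ otherwise.

Let $\mu$ be a classical equilibrium, and let $S$ be the set of profiles in its support
with $W(s)>0$. Where $W(s)=0$, no deviation has negative gain. Hence {\it a deviation whose
gain is nonnegative throughout $S$ has gain zero throughout $S$}. We apply this four times.
\begin{enumerate}[(1)]
\item The auditor answers $1$. At a profile of $S$ where the auditor answered $0$, we have
$L>0$, and the gain is at least $v_0(r\bar c-h)L/Z$. This is positive, because
$r\bar c-h=r(1-h)-h/4>0$. So the auditor answers $1$ throughout $S$.

\item Worker $j$ answers $1$ on type $0$. On $S$ the gain is zero if $e=1$ or $x_j=1$.
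Otherwise it is
\[
(v_1\theta-v_0)\,\frac{\alpha\bar c}{Z}
\prod_{l\ne j}\bigl(\alpha\theta^{x_l}+(1-\alpha)(1-y_l)\bigr)>0 .
\]
So every profile of $S$ with $e=0$ has $x_j=1$ for all $j$.

\item The switch answers $1$. At a profile of $S$ with $e=0$, the $j$th factor of the first
product in $L$ equals $\alpha\theta^{y_j}$, by the previous step and \eqref{eq:id}. Hence
$L\le(1+K)\alpha^m\theta^{|y|}$. After the deviation,
$L=\theta(1+K)\alpha^m\theta^{|y|}$. The gain is positive because $v_1\theta>v_0$. So $e=1$
throughout $S$.

\item Worker $j$ answers $1$ on type $1$. At a profile of $S$ with $y_j=0$, the gain is
$(v_1\theta-v_0)W(s)>0$. So $|y|=m$ throughout $S$.
\end{enumerate}
It follows that $W(s)\le K(\alpha\theta)^m/Z$ on the support of $\mu$. Therefore
$CSW/QSW\le rK(\alpha\theta)^m/Z$. As $\theta$ decreases to $1/r$, we have $K\to1/(r-1)$
and $\alpha\theta\to1/(2r-1)$, while $Z$ tends to a limit greater than $1$. This proves the
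first claim.

For the second we store Nature's coin in the types of extra players, following a
suggestion in \cite{GMMP}. Let Nature draw $U$ uniformly from $(0,1]$, and declare a win
when $U$ is at most the winning probability prescribed by the rules. These probabilities
take at most $2m+2$ nonzero values, including $1$, so they cut $(0,1]$ into at most $2m+2$
intervals. Encode the mode and the interval containing $U$ in the types of
$\lceil\log_2(4m+4)\rceil$ new players, whose answers do not affect winning. The game is now
deterministic. In the quantum equilibrium the new players answer $1$ and get $v_1$. Neither
$W$ nor the gains of the old players have changed, so both estimates still hold.
\end{proof}

\section{How large can the separation be?}\label{sec:lower}

We now show that the factor $2r-1$ per player cannot be improved when $r\ge3/2$. Give a
local function $f$ the weight
\[
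\gamma(f)=1+(r-1)\,|\{x:f(x)=0\}|,
\qquad\text{and put}\qquad
\Phi=\max_s\frac{W(s)}{\prod_i\gamma(s_i)} .
\]
We compare both the classical equilibria and the quantum strategies with $\Phi$.

\subsection{A good classical equilibrium}

We start from the duality approach to correlated equilibria of Hart and Schmeidler
\cite{HS}. Let $D_j(s)$ be the gain of deviation $j$ at $s$, and let $W^*$ be the largest
winning probability of an equilibrium. This is the value of a bounded linear program,
which is feasible by Nash's theorem. By duality there are $\lambda_j\ge0$ with
$W^*=\max_s\bigl(W(s)-\sum_j\lambda_jD_j(s)\bigr)$. Taking expectations under any
distribution $p$ on profiles,
\begin{equation}\label{eq:dual}
\sum_j\lambda_jD_j(p)\le0\quad\Longrightarrow\quad W^*\ge W(p).
\end{equation}
We only use distributions in which all the answers $s_i(x)$ are independent, with
$p_{i,x}=\Pr[s_i(x)=0]$. For a fixed player $i$, let $W_{x,a}$ be the probability that
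$t_i=x$ and the game is won, when $i$ answers $a$ and the others follow $p$. Then
$W(p)=\sum_x\bigl(p_{i,x}W_{x,0}+(1-p_{i,x})W_{x,1}\bigr)$.

\begin{lemma}\label{lem:classical}
If $v_0>0$, some classical equilibrium wins with probability at least $\Phi$.
\end{lemma}

\begin{proof}
Put $\pi_{i,x}=\lambda_{i,x,0}/(\lambda_{i,x,0}+\lambda_{i,x,1})$, or $0$ if both
multipliers vanish. The two deviations of player $i$ on type $x$ contribute
\begin{equation}\label{eq:term}
(\lambda_{i,x,0}+\lambda_{i,x,1})(\pi_{i,x}-p_{i,x})(v_0W_{x,0}-v_1W_{x,1})
\end{equation}
to the sum in \eqref{eq:dual}. For $q\in[0,1]^2$ define
\[
g_i(q)=1+(r-1)\sum_x\max\{q_x-\pi_{i,x},\,0\},
\]
and let $p$ maximise $W(p)/\prod_ig_i(p_i)$. We have $g_i\ge1$, and $g_i\le\gamma$ on local
functions, so $W(p)\ge\Phi$. It remains to show that each term \eqref{eq:term} is at
most $0$.

Fix $i$ and $x$, and put $\Lambda=W(p)/g_i(p_i)$. Then $W(q,p_{-i})\le\Lambda g_i(q)$ for
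all $q$, with equality at $q=p_i$. Taking for $q$ the function that answers $0$ on type $x$
only, we get $W_{x,0}\le r\Lambda$.

If $p_{i,x}<\pi_{i,x}$, a small increase of $p_{i,x}$ leaves $g_i$ unchanged. So
$W_{x,0}\le W_{x,1}$, and hence $v_0W_{x,0}\le v_1W_{x,1}$. If $p_{i,x}>\pi_{i,x}$, a small
decrease of $p_{i,x}$ gives
\[
W_{x,0}-W_{x,1}\ge(r-1)\Lambda\ge(1-1/r)W_{x,0},
\]
and hence $v_0W_{x,0}\ge v_1W_{x,1}$. In both cases \eqref{eq:term} is at most $0$.
\end{proof}

\subsection{Bounding quantum strategies}

The next lemma bounds a weighted form of the generalised incompatibility robustness of two
measurements. The unweighted quantity is studied in \cite{DFK}. Put $R=\max\{2,2r-1\}$.

\begin{lemma}\label{lem:op}
Let $\{E_{0|x},E_{1|x}\}$, $x=0,1$, be two projective measurements on a finite-dimensional
space. There are operators $G_f\ge0$, indexed by the four local functions, with
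\[
\sum_{f:f(x)=a}G_f\ge E_{a|x}\quad\text{for all }x,a,
\qquad\text{and}\qquad\sum_f\gamma(f)G_f\le R\,I .
\]
\end{lemma}

\begin{proof}
The weights are nondecreasing in $r$, so we may assume $r\ge3/2$ and $R=2r-1\ge2$. We work
in one Jordan block. If it has dimension one, the outcomes define a function $f$. Take
$G_f=1$ and the other three operators zero, and note that $\gamma(f)\le R$.

In dimension two, choose an orthonormal basis in which $E_{0|0}$ and $E_{0|1}$ project on
$(c,d)$ and $(c,-d)$, where $c\ge d\ge0$ and $c^2+d^2=1$. Writing $f$ as $f(0)f(1)$, take
\begin{align*}
G_{01}&=\begin{pmatrix}2c^2d^2&cd\\ cd&1/2\end{pmatrix},&
G_{00}&=\diag\bigl(c^2(1-2d^2),\,0\bigr),\\
G_{10}&=\begin{pmatrix}2c^2d^2&-cd\\ -cd&1/2\end{pmatrix},&
G_{11}&=\diag\bigl(0,\,c^2-\tfrac12\bigr).
\end{align*}
Since $d^2\le\frac12\le c^2$, these are positive semidefinite, and so are
\begin{align*}
G_{00}+G_{01}-E_{0|0}=G_{00}+G_{10}-E_{0|1}&=\diag\bigl(0,\,\tfrac12-d^2\bigr),\\
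G_{10}+G_{11}-E_{1|0}=G_{01}+G_{11}-E_{1|1}&=\diag\bigl(d^2(2c^2-1),\,0\bigr).
\end{align*}
Finally,
\[
RG_{00}+r(G_{01}+G_{10})+G_{11}=\diag\bigl(Rc^2+2c^2d^2,\ \tfrac R2+c^2\bigr),
\]
and both entries are at most $R$ because $2c^2\le R$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that a binary game on $n$ players, with $v_0>0$, has a quantum strategy winning
with probability $\omega$. Then
\[
CSW\ge v_0\,\omega\,\max\{2,2r-1\}^{-n}
\qquad\text{and}\qquad
CSW_{\Corr}\ge v_0\,\omega\,(2r+3)^{-n}.
\]
\end{theorem}

\begin{proof}
Take the strategy to be projective, with state $\varrho$, and apply Lemma~\ref{lem:op} to
each player. Tensor products preserve inequalities between positive operators, so
\begin{align*}
\omega&=\sum_{t,a}w(t)V(a|t)\tr\Bigl[\varrho\bigotimes_iE^i_{a_i|t_i}\Bigr]
\le\sum_sW(s)\tr\Bigl[\varrho\bigotimes_iG^i_{s_i}\Bigr]\\
&\le\Phi\,\tr\Bigl[\varrho\bigotimes_i\sum_f\gamma(f)G^i_f\Bigr]\le\Phi R^n .
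\end{align*}
A win pays every player at least $v_0$, so Lemma~\ref{lem:classical} gives the first bound.
The second is proved in the Appendix.
\end{proof}

\begin{corollary}
Let $v_0>0$, $r\ge3/2$, $0<\epsilon<1$ and $\ell=\log(1/\epsilon)/\log(2r-1)$. The least
number $N$ of players in a binary game with $CSW/QSW\le\epsilon$ satisfies
\[
\ell-1\le N\le\lceil\ell\rceil+7 .
\]
For deterministic games the same holds with $\lceil\log_2(4\lceil\ell\rceil+12)\rceil$ added
to the upper bound. For $CSW_{\Corr}$ the upper bounds are unchanged, and
$N\ge\log(1/\epsilon)/\log(2r+3)-1$.
\end{corollary}

\begin{proof}
For the lower bounds, use Theorem~\ref{thm:lower} with $\omega=1$, together with
$QSW\le v_1=rv_0$ and $r\le2r-1$. For the upper bounds, use Theorem~\ref{thm:amp} with
$m=\lceil\ell\rceil+2$, noting that $r/(r-1)\le3\le(2r-1)^2$.
\end{proof}

\section{Conclusion}

Unequal utilities can amplify the advantage of a single GHZ state without limit. Three
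players suffice when $v_0/v_1$ is small compared with $\epsilon$. For fixed $r\ge3/2$, the
best possible ratio $QSW/CSW$ on $n$ players is of order $(2r-1)^n$.

Two cases are left open. For $1\le r<3/2$ our bounds do not match, and the rate $2r-1$
cannot be optimal near $r=1$, since parallel repetition of the GHZ game gives a factor
$(4/3)^{1/3}$ per player. For the class $\Corr$ we only know that the optimal factor per
player lies between $2r-1$ and $2r+3$.

\section*{Appendix}

We prove the second bound of Theorem~\ref{thm:lower}, using \eqref{eq:dual} for the
deviations $(i,f,f')$. Fix a player $i$ with $p_i=q\in[0,1]^2$, and let $q(f)$ be the
resulting probability of the function $f$. This player contributes
\[
\Gamma(q)=\sum_xF_x(q)(v_0W_{x,0}-v_1W_{x,1}),\qquad
F_x(q)=\sum_{f,f'}\lambda_{i,f,f'}\,q(f)\bigl(f(x)-f'(x)\bigr),
\]
to the sum in \eqref{eq:dual}. The map $F$ is continuous, with $F_x\ge0$ where $q_x=0$ and
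$F_x\le0$ where $q_x=1$. By the Poincar\'e--Miranda theorem, these sign conditions imply
that $F$ has a zero $\pi$. Write $W(q)=\sum_x(q_xW_{x,0}+(1-q_x)W_{x,1})$.

\begin{lemma}\label{lem:list}
There is a finite list of points $q$ with weights $g(q)\ge1$, depending only on $F$ and
$r$, with the following property. For any numbers $W_{x,a}\ge0$, let $\Lambda$ be the
maximum of $W(q)/g(q)$ over the list. Then every maximiser has $\Gamma(q)\le0$, and
$\sum_{x,a}W_{x,a}\le(2r+3)\Lambda$.
\end{lemma}

\begin{proof}
Exchanging the two answers on type $x$ replaces $(q_x,F_x)$ by $(1-q_x,-F_x)$ and keeps the
sign conditions. So we may assume $\pi_0,\pi_1\le1/2$, with
\[
W(q)=\sum_x\bigl(q_xB_x+(1-q_x)A_x\bigr),\qquad
\Gamma(q)=\sum_xF_x(q)(u_xB_x-u'_xA_x).
\]
Here $A_x,B_x$ are $W_{x,0},W_{x,1}$ in some order, and $u_x,u'_x\in\{v_0,v_1\}$. Put $\pi$
on the list with weight $1$. It has $\Gamma(\pi)=0$. By the intermediate value theorem there
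is a point $q'=(\varphi,1)$ with $F_0(q')=0$. Since $F_1(q')\le0$,
\begin{equation}\label{eq:edge}
\Gamma(q')>0\quad\Longrightarrow\quad B_1<rA_1 .
\end{equation}
Such a point exists whichever type is called $0$, and we choose it after the types have
been named below. Let $\tau=2/(2r+3)$, so that $\tau<1/r$ and $\tau<1/2$.

\smallskip\noindent{\it Case 1: some $\pi_x\ge\tau$, say $\pi_0\ge\tau$.}
Add $q'$ with weight $1/\tau$. We have
\[
W(\pi)\ge\tau(A_0+B_0)+(1-\pi_1)A_1+\pi_1B_1 .
\]
If $\Gamma(q')>0$, then $A_1>\tau B_1$ by \eqref{eq:edge}. Hence
$W(\pi)>\tau(A_0+B_0+B_1)\ge\tau W(q')$, and $q'$ is not a maximiser. Moreover
$A_0+B_0+A_1\le W(\pi)/\tau\le\Lambda/\tau$ and $B_1\le W(q')\le\Lambda/\tau$. The total is
at most $2\Lambda/\tau=(2r+3)\Lambda$.

\smallskip\noindent{\it Case 2: $\pi_0,\pi_1<\tau$.}
Put $\kappa=1/(1-\tau)$, so that $A_0+A_1\le\kappa W(\pi)\le\kappa\Lambda$. The function
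$q_0F_1-q_1F_0$ is nonnegative at $(1,0)$ and nonpositive at $(0,1)$. It therefore vanishes
somewhere on the two edges through $(1,1)$. Name the types so that this point is
$q''=(1,\eta)$. Then $F_1(q'')=\eta F_0(q'')$ and $F_0(q'')\le0$. Add $q''$ with weight
$r\kappa$, and $q'$ with weight $(1+\varphi)r\kappa$.

If $\Gamma(q'')>0$, then $B_0+\eta B_1<r(A_0+\eta A_1)$. Hence
$W(q'')<r(A_0+A_1)\le r\kappa\Lambda$, and $q''$ is not a maximiser. If $\Gamma(q')>0$, then
\eqref{eq:edge} and $B_0\le W(q'')\le r\kappa\Lambda$ give
\[
W(q')<\varphi B_0+r(A_0+A_1)\le(1+\varphi)r\kappa\Lambda ,
\]
so $q'$ is not a maximiser. Finally,
$B_0+B_1\le(1-\varphi)W(q'')+W(q')\le2r\kappa\Lambda$. The total is at most
$(2r+1)\kappa\Lambda=(2r+3)\Lambda$.
\end{proof}

Take such a list, with weights $g_i$, for every player. Let $p$ maximise
$W(p)/\prod_ig_i(p_i)$ over the product of the lists. By Lemma~\ref{lem:list}, every player
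contributes at most $0$ to the sum in \eqref{eq:dual}. So $W^*\ge W(p)$.

To estimate $W(p)$, consider the multilinear form
$\sum_{t,a}w(t)V(a|t)\prod_im_i(a_i|t_i)$ in nonnegative arrays $m_i$. It is at least
$\omega$ when all entries are $1$. For one player after another, replace $m_i$ by the answer
probabilities of a listed point divided by its weight. By Lemma~\ref{lem:list}, the best
choice loses a factor of at most $2r+3$ each time. Hence
\[
W(p)\ge\frac{W(p)}{\prod_ig_i(p_i)}\ge\omega(2r+3)^{-n},
\]
and $CSW_{\Corr}\ge v_0W^*\ge v_0\,\omega(2r+3)^{-n}$. \qed

\end{document}
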